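# Quantum-Classical Separations in Shallow-Circuit-Based Learning under a Constant Fraction of Adversarial Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the advantage of constant-depth (shallow) quantum circuits survives when a label is accepted as soon as most of its bits are right. We construct a shallow Clifford circuit whose outputs cannot be approximated classically to within a small constant relative Hamming distance. A classical neural network with bounded connectivity needs logarithmic depth to come that close with probability above $\exp(-n^{1-\delta})$, and constant-depth AND/OR circuits of unbounded fan-in need size $\exp(n^{\Omega(1)})$ to do so reliably. This gives an *unconditional* separation in which the quantum circuit has zero loss even if an adversary controls a *constant fraction of all its gates, inputs and measurements*. The circuit applies no correction, and the task refers to no decoder. We also obtain a task defined exactly by a shallow non-Clifford circuit with the same separation at a constant noise rate, which is known to be impossible for Clifford circuits. No circuit on a lattice of fixed dimension has this approximation hardness. The proof is a gap amplification procedure for shallow Clifford circuits.

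---

Shallow circuits are one of the few settings in which quantum advantage can be proved without complexity assumptions. Zhang, Gong, Li and Deng [1] brought this advantage to supervised learning, through classification tasks whose legitimate labels are the possible outputs of a shallow quantum circuit. They proved a near-optimal separation without noise. They also showed that it disappears at a constant noise rate, as does every super-polynomial separation for a task defined by a Clifford circuit. They asked for a noise-tolerant separation that does not rely on quantum error correction.

The first shallow-circuit separation is due to Bravyi, Gosset and König [2]. It was extended to the average case [3], to unbounded fan-in [4], and to local stochastic noise [5]. Noisy separations now hold on planar grids [6], and lower bounds are known against modular gates [7]. The noise-tolerant constructions build a decoder into the task and need the faults to be scattered: a vanishing fraction of well-placed faults defeats them. Hasegawa and Le Gall [8] proposed the harder setting in which any small constant fraction of the qubits is corrupted. They proved that all large subproblems of a graph-state problem remain classically hard, and stressed that this does not establish an advantage for noisy circuits.

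In this paper, we establish such an advantage. A fault in a shallow circuit can affect only a constant number of output bits. Every shallow circuit is therefore noise tolerant if we accept all strings close to a legitimate label. The difficulty is that this relaxation might make the task classically easy, and on lattices it always does. We prove that there are circuits for which it does not. Our result stands to the separation of Ref. [2] as hardness of approximation stands to exact hardness.

*Notations.—* A shallow circuit $Q$ has $n$ classical input bits and a constant number of layers of one- and two-qubit gates. Each gate is controlled by at most one input bit, and each input bit controls $O(1)$ gates. Measuring $m$ qubits gives the label $y$. The relation $R_Q$ *defined by* $Q$ accepts $(x,y)$ if $y$ has nonzero probability on input $x$. Its relaxation is

$$R_Q^{\varepsilon}(x,y)=1\iff y \text{ is within Hamming distance } \varepsilon m \text{ of some } y' \text{ with } R_Q(x,y')=1. \tag{1}$$

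For a data distribution $\mu$, the loss of a model $h$ on a relation $R$ is $\mathcal L_\mu(R,h)=\Pr_{x\sim\mu}[R(x,h(x))=0]$. Classical models may use arbitrary randomness that is independent of $x$. An *adversary with $f$ faults* knows $x$, chooses $f$ locations (input bits, preparations, gates, idle steps or measurements), possibly adaptively, and acts arbitrarily on them jointly with a private quantum memory.

*Separations for approximate labels.—* Our main result is the following.

**Theorem 1.** *There are absolute constants $\varepsilon>0$ and $d_0$ with the following property. For every $\delta\in(0,1)$ there are $c>0$ and an infinite family of classically controlled Clifford circuits $Q$ of depth $d_0$, with $n$ input bits and $m=\Theta(n)$ qubits, all measured. Each comes with a distribution $\mu$, uniform on an affine subspace of $\{0,1\}^n$, such that:*

*(i) Every classical model $h$ in which each output bit depends on at most $n^c$ input bits has*

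$$\mathcal L_\mu(R_Q^\varepsilon,h)\ge 1-\exp(-n^{1-\delta}). \tag{2}$$

*In particular, a neural network with bounded connectivity needs depth $\Omega(\log n)$ to do better.*

*(ii) For fixed $d$ and large $n$, every depth-$d$ circuit of unbounded fan-in AND, OR and NOT gates of size at most $\exp(n^{c/(d+1)})$ has loss at least $1/20$ on $R_Q^\varepsilon$.*

*Proof.* We outline the argument, which is given in full in Secs. I–V of the Supplementary Materials. One amplification step packs many copies of a circuit into a single circuit of a fixed constant depth. A small fraction of errors in the new output decodes to a fraction $2^D$ times smaller in the old outputs, apart from a few copies that are lost. Iterating gives a polynomial total gain at polynomial size, starting from a constant error fraction.

We apply this to many three-player nonlocal games joined by randomly routed wires. A classical model then makes two kinds of errors: its distance from a valid output, and the bits through which it signals between the players of a game. For a constant fraction of the games, amplification removes both. What remains is a perfect classical strategy for a game that has none. ∎

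Bound (2) has the form that Ref. [1] obtains for exact labels. Here it holds for labels with $\varepsilon m$ wrong bits, and $\varepsilon$ does not depend on $\delta$.

The iteration follows the pattern of Dinur's proof of the PCP theorem [9], and several ingredients are borrowed. The game is the triangle argument of Refs. [2,10]. Switching a Reed–Solomon product code one direction at a time, with local testability handling faulty syndromes, is used in Refs. [11,12]. Redistributing symbols along an expander comes from Ref. [13], combining a spectral expander with a small lossless one from Ref. [14], and routing on a structured graph from Ref. [15]. The new elements are an amplification step that restores one fixed depth, and a lower bound that passes through a decoder whose light cone is much larger than that of the classical model.

*Noisy quantum circuits.—* Theorem 1 gives noise tolerance without any change to the circuit.

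**Theorem 2.** *There are constants $\varepsilon',p_0>0$ such that the circuits $Q$ of Theorem 1 satisfy the following.*

*(i) On every input, and against every adversary with $\varepsilon'm$ faults, $Q$ satisfies $R_Q^\varepsilon$ with certainty. Under depolarizing or local stochastic noise of rate $p\le p_0$, it does so with probability $1-\exp(-\Omega(n))$.*

*(ii) There is a shallow non-Clifford circuit $Q^+$, with some unmeasured ancillas, such that part (i) and Theorem 1 remain true with $R_Q^\varepsilon$ replaced by $R_{Q^+}$.*

*Proof.* Part (i) is a light-cone argument. For part (ii), we append to $Q$ a shallow circuit that can flip every sufficiently sparse set of output bits and no dense set. See Sec. VI. ∎

Theorem 2 of Ref. [1] bounds the success probability of noisy circuits on any Clifford-defined task by a fixed power of that of random guessing. Part (ii) shows that its Clifford hypothesis cannot be removed. Long-range connectivity, on the other hand, is unavoidable in Theorem 1.

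**Proposition 1.** *Let $Q$ be a shallow circuit with nearest-neighbor gates on a grid of fixed dimension, with all qubits measured. For every constant $\varepsilon>0$, a constant-depth classical network with bounded connectivity has zero loss on $R_Q^\varepsilon$.*

This follows from the block-cutting idea of Ref. [1]; see Sec. VI.

Our result differs from recent threshold theorems for adversarial noise. Breuckmann, Golowich and Vazirani [12] tolerate an almost-linear number of faults per time step, using noiseless classical computation, and a constant fraction has since been announced [16]. Gap amplification has also been studied for local Hamiltonians [17]. A guarantee per time step does not suffice here: once a deep circuit is flattened to constant depth, a constant fraction of the locations covers entire time steps. A threshold theorem also supplies no classical lower bound for the encoded task.

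*Outlook.—* Codes enter our wiring and our analysis, although the device corrects nothing and Eq. (1) involves only Hamming distance. It is in this sense that we answer the question of Ref. [1]. Our $\varepsilon$ is extremely small, the construction uses random choices, and we do not claim that Eq. (1) can be checked efficiently. A practical threshold remains to be found. It is also open whether $\mu$ can be uniform on all inputs, and whether the lower bound extends to the modular gates of Ref. [7].

---

# Supplementary Materials

Section I defines the circuits and the reductions between them. Sections II and III give an encoding step and a compression step, and Sec. IV combines them into gap amplification. Section V proves Theorem 1, and Sec. VI proves the remaining statements. Logarithms are to base 2, and $\operatorname{dens}$ denotes the relative size of a subset.

## I. Quadratic Forms, Circuits and Reductions

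Fix $k=2^{10}$, $b=4k$ and $\mathbb F=\mathbb F_{2^{12}}$. Let $\psi(a)=(-1)^{\operatorname{tr}a}$.

A *network* is a directed multigraph whose vertices $V$ are called variables. An *instance* gives each edge $e$ a coefficient $x_e\in\mathbb F$, and defines

$$q(u)=\sum_e x_e\,u_{\mathrm{tail}(e)}u_{\mathrm{head}(e)},\qquad u\in\mathbb F^V .$$

A string $y\in\mathbb F^V$ is *valid* if $\sum_u\psi(q(u)+\langle y,u\rangle)\neq0$. The same definition applies to a quadratic form on any $\mathbb F$-space, with $y$ a linear functional.

Store each variable in 12 qubits. Apply Hadamard gates, the phase $\psi(q(u))$, and Hadamard gates again, and measure. Read in the trace-dual basis, the possible outcomes are exactly the valid strings. The expression $\operatorname{tr}(xuv)$ is trilinear over $\mathbb F_2$, so each bit of $x_e$ controls $O(1)$ CZ or Z gates. A network of bounded degree thus gives a shallow Clifford circuit.

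The *radical* of $q$ is the kernel of its polar form $q(u+v)+q(u)+q(v)$. Squaring the sum above shows that $y$ is valid exactly when $\operatorname{tr}(q(u)+\langle y,u\rangle)$ vanishes on the radical. Since the radical is closed under scalars, this is equivalent to

$$\langle y,u\rangle^2=q(u)\quad\text{for all }u\text{ in the radical.} \tag{S1}$$

In particular, if $P$ and $I$ are linear maps with $PI=\mathrm{id}$ and $y$ is valid for $q\circ P$, then $y\circ I$ is valid for $q$.

**Definition S1.** A *$(g,\beta,L)$-reduction* from a network with variables $V$ to one with variables $V'$ consists of:

- a set $\mathcal K$ of *copies*, with $|\mathcal K||V|\le|V'|\le L|\mathcal K||V|$;
- an affine *encoder*, taking old instances $(x_\kappa)_{\kappa\in\mathcal K}$ to one new instance;
- a *decoder*, taking these instances and any $y'\in\mathbb F^{V'}$ to strings $(y_\kappa)_{\kappa\in\mathcal K}$;
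- sets $\operatorname{Lost}(E)\subseteq\mathcal K$ and $\operatorname{Err}(E)\subseteq\mathcal K\times V$ for every $E\subseteq V'$.

They must satisfy three conditions.

**(R1)** Each new coefficient depends on at most $L$ old coefficients. Each decoded symbol reads at most $L$ symbols of $y'$ and at most $L$ old coefficients. Each symbol of $y'$ is read by at most $L$ decoded symbols. These dependence sets are the same for all instances.

**(R2)** $\operatorname{dens}\operatorname{Err}(E)\le\operatorname{dens}(E)/g$ and $\operatorname{dens}\operatorname{Lost}(E)\le\beta\operatorname{dens}(E)$.

**(R3)** Suppose $y'$ agrees with a valid string outside $E_1\cup E_2$. Then for each $\kappa\notin\operatorname{Lost}(E_1)\cup\operatorname{Lost}(E_2)$, the string $y_\kappa$ agrees with a valid string for $x_\kappa$ outside $\operatorname{Err}(E_1)\cup\operatorname{Err}(E_2)$.

The two sets in (R3) will be the two kinds of errors mentioned in the main text.

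Following a $(g,\beta,L)$-reduction by a $(g',\beta',L')$-reduction gives a reduction with parameters

$$(gg',\ \beta'+\beta/g',\ 2L^2L'). \tag{S2}$$

Its copies are $\mathcal K'\times\mathcal K$. To see this, apply the first reduction's $\operatorname{Err}$ and $\operatorname{Lost}$ to the part of $\operatorname{Err}'(E)$ in each copy $\kappa'$, add $\operatorname{Lost}'(E)\times\mathcal K$ to the lost set, and average over $\kappa'$.

The next lemma is gate teleportation in this language.

**Lemma S1.** *Let $\phi_i:U_{i-1}\to U_i$ be linear maps, $1\le i\le h$. Write $\phi_{\le i}=\phi_i\cdots\phi_1$ and $\phi_{>i}=\phi_h\cdots\phi_{i+1}$. Let $p$ be a quadratic form on $U_0\oplus U_h$ with polar form $B$. Introduce multipliers $v_i\in U_i^*$ and put*

$$\bar q=p(u_0,u_h)+\sum_{i=1}^h\langle v_i,u_i+\phi_iu_{i-1}\rangle. \tag{S3}$$

*Suppose a valid string for $\bar q$ has parts $y_i$ at $u_i$ and $s_i$ at $v_i$. Then*

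$$u\mapsto\sum_{i=0}^h\langle y_i,\phi_{\le i}u\rangle+B\Big((u,\phi_{\le h}u),\big(0,\textstyle\sum_i\phi_{>i}s_i\big)\Big) \tag{S4}$$

*is valid for $q(u)=p(u,\phi_{\le h}u)$.*

*Proof.* In the sum defining validity, summing over $v_i$ forces $u_i=\phi_iu_{i-1}+s_i$. After substitution, the sum is a nonzero constant times the sum for $q$ and the functional (S4). ∎

## II. Encoding Bundles of Variables

Let $\mathrm{RS}_j\subseteq\mathbb F^b$ be the code of evaluations of polynomials of degree less than $j$. Both $\mathrm{RS}_k$ and $\mathrm{RS}_{2k}$ have distance greater than $2k$. We first prove the form of tensor-code testability (cf. Ref. [18]) that we need.

**Lemma S2.** *Let $R\in\{\mathrm{RS}_k,\mathrm{RS}_{2k}\}$. Suppose the restriction of $u\in\mathbb F^{[b]^h}$ fails to lie in $R$ on exactly $e\le k^h/b^4$ axis-parallel lines. Then $u$ is within distance $b^2e$ of $R^{\otimes h}$.*

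*Proof.* We use induction on $h$. The case $e=0$, which includes $h=1$, is clear.

Slice along the last direction. The best $2k$ slices each contain at most $e/2k$ violated lines. By induction they are within total distance $b^2e$ of codewords. Interpolate $\dim R$ of these codewords to get $u^*\in R^{\otimes h}$. On an unviolated line in the last direction, if $u$ and $u^*$ agree on the chosen slices, they agree everywhere. Hence $|u-u^*|\le b(e+b^2e)<k^h$.

If $u\ne u^*$, let $\xi$ be uniform on the support of $u-u^*$. Then

$$\sum_iH(\xi_i\mid\xi_{-i})\le H(\xi)<h\log k,$$

so some direction $i$ has $H(\xi_i\mid\xi_{-i})<10$. Since $\log 2k=11$, more than $1/11$ of the support lies on direction-$i$ lines with fewer than $2k$ support points. All these lines are violated. Thus $|u-u^*|\le11be\le b^2e$. ∎

An *incidence* is an edge together with one of its two ends. For an integer $D\ge1$, put $t=k^{2D}$. A *$D$-bundling* of a network consists of three partitions:

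- the variables into *classes* indexed by $[k]^{2D}$;
- the edges into *classes* indexed by $[k]^{2D}$;
- the incidences into *boxes* indexed by $[k]^{2D}\times[k]^{2D}$.

A box contains only tails or only heads. For its incidence $(i,j)$, the variable must be element $i$ of a class depending only on $j$, and the edge must be element $j$ of a class depending only on $i$.

**Lemma S3.** *Consider a $D$-bundled network of degree at most $\Delta$ with no isolated variables. There is a new network of degree $O(D+\Delta)$, with between $|V|$ and $O(\Delta D^2256^D)|V|$ variables, and a one-copy encoder and decoder satisfying (R1) with $L=\Delta^{O(1)}2^{O(D)}$.*

*Each set $E$ of new variables determines at most $O(\Delta^4|E|/k^D)$ boxes, called $E$-dead, with the following property. If $y'$ agrees with a valid string outside $E_1\cup E_2$, then the decoded string agrees with a valid string outside the endpoints of the edges occurring in $E_1$-dead or $E_2$-dead boxes.*

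*Proof.* **Codes.** A code is a pair of subspaces $\mathcal S\subseteq\mathcal C$, with logical space $\mathcal C/\mathcal S$. In a product of codes, $\mathcal C$ is the tensor product of the $\mathcal C_i$. The space $\mathcal S$ is the sum of the products in which one factor is replaced by $\mathcal S_i$. Each direction of a product will be in one of three states:

| State | $(\mathcal C_i,\mathcal S_i)$ | Encoding of $\mathbb F^k$ |
|---|---|---|
| raw | $(\mathbb F^k,0)$ | identity |
| primal | $(\mathrm{RS}_k,0)$ | interpolate from the first $k$ points |
| dual | $(\mathbb F^b,\mathrm{RS}_{2k}^\perp)$ | place on the first $k$ points, zero elsewhere |

Each encoding is injective modulo $\mathcal S_i$. So it has a linear left inverse, defined on the ambient space and vanishing on $\mathcal S_i$, which we call unencoding. Encoding or unencoding one direction maps $\mathcal C$ and $\mathcal S$ into their new counterparts.

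**The form.** Give each variable class a *home register* with $D$ primal and $D$ dual directions. The home registers of a box together form an array with $2D$ encoded variable directions and $2D$ raw edge directions.

In each box, encode the edge directions one at a time, and then unencode the variable directions one at a time. Tail boxes use primal for the first $D$ edge directions and dual for the others. Head boxes use the opposite choice. This defines maps $\phi_1,\dots,\phi_{4D}$ and registers $u_1,\dots,u_{4D}$, with $u_0$ the collection of home registers.

In $u_{4D}$, every edge class has a tail array $u$ and a head array $u'$. Interpolate the coefficients of the class to $\hat x\in\mathrm{RS}_k^{\otimes2D}$, and let $p$ be the sum over edge classes of

$$\sum_{j\in[b]^{2D}}\hat x_ju_ju'_j .$$

In each direction one of $u,u'$ is primal, and its product with $\hat x$ lies in $\mathrm{RS}_{2k}$ along that direction. Hence $p$ is well defined on the logical spaces. On encoded messages, only points of $[k]^{2D}$ contribute, and $p$ equals the sum of the original edge terms.

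Define $\bar q$ by (S3). For the multiplier $v_i$, use the product of the codes $(\mathcal S_j^\perp,\mathcal C_j^\perp)$, where $(\mathcal C_j,\mathcal S_j)$ are the factors for $u_i$. The two logical spaces are then dual to each other.

Fixing all raw coordinates splits each register into *blocks*. Every block has at least $D$ directions of the form $(R,0)$ and at least $D$ of the form $(\mathbb F^b,R^\perp)$, with $R\in\{\mathrm{RS}_k,\mathrm{RS}_{2k}\}$. From now on $\mathcal C$ and $\mathcal S$ denote direct sums over all blocks. Let $H$ list the parity checks on all lines in the directions of the form $(R,0)$, so that $\ker H=\mathcal C$.

Write $u$ for all the variables introduced so far. The new network carries the form

$$\bar q(u)+\langle v,Hu\rangle,$$

where each check variable in $v$ belongs to the block that it checks. A box has $8D$ registers, each with at most $256^Dt^2$ entries and $O(D)$ checks per entry. This gives the size bound. Every variable occurs in $O(\Delta)$ terms of $\bar q$ and in $O(D)$ checks, and every block is adjacent to $O(\Delta)$ blocks.

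**Valid strings.** Let $A$ be the matrix of the polar form of $\bar q$, and let $(y,s)$ be valid, with $s$ the part at $v$. Summing over $v$ restricts $u$ to the solutions of $Hu=s$. For *any* solution $u^*$, it follows that

$$\sum_{u\in\mathcal C}\psi\big(\bar q(u)+\langle\eta,u\rangle\big)\ne0,\qquad \eta=y+Au^* .$$

On $\mathcal C$, the form $\bar q$ is invariant under $\mathcal S$. Therefore $\eta\in\mathcal S^\perp$, and $\eta$ is valid for the induced form on $\mathcal C/\mathcal S$. Apply Lemma S1 on the logical spaces, and compose with the encoding of the home registers. By the remark after (S1), the result is valid for the original instance.

**Decoding.** Given $(\tilde y,\tilde s)$, choose in each block a vector $\tilde u$ minimizing $|H\tilde u-\tilde s|$. Round $\tilde y+A\tilde u$, block by block, to a nearest element of $\mathcal S^\perp$. Then apply (S4) as above. Each decoded symbol involves only nearby boxes, which gives (R1).

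Put $\theta=k^D/(C_0\Delta^2)$ for a large absolute constant $C_0$. A block is *$E$-heavy* if it contains at least $\theta$ elements of $E$. A box is *$E$-dead* if one of its blocks, including its home registers, is $E$-heavy or adjacent to an $E$-heavy block. There are $O(\Delta^2|E|/\theta)$ dead boxes.

Let $(\tilde y,\tilde s)$ agree with the valid string $(y,s)$ outside $E_1\cup E_2$. On a block that is heavy for neither set, $|H(\tilde u-u^*)|\le4\theta$. Apply Lemma S2 in the directions of the form $(R,0)$, for each value of the other coordinates. Since $u^*$ may be changed by any element of $\mathcal C$, we can choose it so that $|\tilde u-u^*|\le4b^2\theta$ on every such block.

Now take a block that is neither heavy nor adjacent to a heavy block. There, $\tilde y+A\tilde u$ is within $O(\Delta^2\theta)\le k^D/2$ of $\eta$. Its rounding thus differs from $\eta$ by some $e\in\mathcal S^\perp$ of weight at most $k^D$. Contract $e$ with any tensor codeword in the directions of the form $(R,0)$. The result is a tensor codeword in the remaining directions, of weight below $(2k)^D$, so it is zero. Hence $e\perp\mathcal C$, and the logical value of the block is correct.

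In (S4), a wrong logical value affects only the variables of its box and, through $p$, the other endpoints of the edges of that box. This proves the lemma. ∎

An *affine network* over an $\mathbb F_2$-space $Z$ has finitely many variable types $\pi$ and edge types. Its variables are the pairs $(\pi,z)$. An edge type consists of the edges $(\pi,z)\to(\pi',f(z))$ for all $z\in Z$, where the *label* $f$ is an affine permutation of $Z$. The position of an edge is that of its tail.

**Lemma S4.** *Take an affine network of degree at most $\Delta$ with no isolated variables, and an integer $a\ge1$. There is an affine network over the same $Z$, of degree $O(a+\Delta)$, whose labels are old labels or the identity, together with a one-copy encoder and decoder. The number of types and the locality are bounded independently of $Z$.*

*Each new variable $(\pi,z)$ has a parent $(\operatorname{par}\pi,z)$, and adjacent variables have equal or adjacent parents. Errors in $E_1\cup E_2$ decode to errors within distance 2 of variables that have at least $k^a/(C_0\Delta^2)$ children in one of the two sets.*

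*Proof.* Take copies indexed by $(i,j)\in[k]^{2a}\times[k]^{2a}$. Put the instance on one copy and zero coefficients on the others. Variable classes vary $i$, edge classes vary $j$, and a box consists of all copies of one incidence. Apply Lemma S3 with $D=a$.

The parent of a home register is its variable. The parent of any other block is the tail of its edge. A heavy block kills only boxes whose edges have both endpoints within distance 2 of its parent. ∎

## III. Restoring a Fixed Degree

Lemma S3 increases the degree and the number of types. We now undo both increases at a cost polynomial in $D$.

A *frame* is a space $Z=(\mathbb F_2^w)^\nu$ of $\nu$ *words*, with a list of eight $w\times w$ binary matrices. The list includes the nilpotent shift and the projection onto the first bit. An *elementary map* is one of the following involutions:

- a flip of the first bit of a word;
- $z_i\mapsto z_i+Az_j$, where $i\ne j$ and $A$ is in the list or is the identity.

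The *length* of an affine permutation is the least number of elementary maps whose product it is. Adding words does not increase lengths.

A network is *standard* if it is affine over a frame and has one variable type and 14 edge types. Its degree is then 28. It has *scale $D$* if $\nu\le D^2$ and its labels have length at most $D^4$.

**Lemma S5.** *Consider an affine network with $O(D^2)$ words and $2^{O(D)}$ types, whose degree and label lengths are $D^{O(1)}$. It has a $(D^{-O(1)},0,D^{O(1)})$-reduction to a standard network with $O(D)$ additional words and labels of length $O(D^2)$.*

*Proof.* Color the edge types with $D^{O(1)}$ colors, so that within a color the tail types are distinct and the head types are distinct. Add bits that record a type and a color. Every bit added in this proof is the first bit of a new word, and the other bits of the new words index the copies. The old variables are the points with color zero.

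Write the form, summed over copies, as $\langle u,Mu\rangle$. We compute $M$ by sending a value along one *route* for each edge:

1. Copy each value to all colors, one color bit at a time, and multiply by the edge coefficient (zero if there is no edge).
2. Apply the edge label, one elementary factor at a time. At each factor position, cycle through all elementary maps and move the routes that need that map. Routes of one type and color move together, so they do not collide.
3. Change tail types to head types. Within a color this extends to a permutation of the type strings. Every permutation of $\{0,1\}^j$ is a product of $2j-1$ steps, each exchanging some pairs that differ in a bit determined by the step [19].
4. Sum over colors, one color bit at a time.

There are $D^{O(1)}$ stages. Each sends the value at a point $z$ to $z$ and to $f(z)$, with point-dependent weights, for one elementary map $f$. Routes meet only in a common initial or final segment.

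Consider twelve moves on these words: the cyclic shift, the swap of the first two words, the nine maps $z_1\mapsto z_1+Az_2$, and the flip of the first bit of $z_1$. Each elementary map is a product of $D^{O(1)}$ moves. Add a separate *track* bit, and count its flip and the identity as two more moves. To perform a stage, put the moving part on track 1, apply the moves for $f$ on that track only, and add the result back to track 0.

Thus $M=\phi_h\cdots\phi_1$ with $h=D^{O(1)}$, where each $\phi_i$ sends values only along the 14 moves. Pad with identities so that $2h+1=2^j-1$ for some $j=O(\log D)$.

Use (S3) with $p=\langle u_0,u_h\rangle$. Add $j$ clock bits, and place $u_0,v_1,u_1,\dots,v_h,u_h$ at the successive powers of a primitive element of $\mathbb F_{2^j}$. Every term now lies on an edge that performs one move and multiplies the clock by this element. These 14 labels are affine and have length $O(D^2)$. Unused edges get coefficient zero.

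By (S4), a decoded symbol reads only the routes that start or end at its variable. Each new symbol lies on $D^{O(1)}$ routes. Let $\operatorname{Err}(E)$ be the set of decoded symbols that read $E$, and let $\operatorname{Lost}(E)$ be empty. ∎

**Lemma S6.** *If $\nu\ge6$ is even, the words can be joined in pairs to give a frame of width $2w$ in which all lengths grow by at most an absolute constant factor.*

*Proof.* Pack the old list into four block-diagonal matrices. Add the swap of the two halves, the projection onto the first half, and the two required matrices.

Write $T_{ij}(A)$ for $z_i\mapsto z_i+Az_j$. For distinct $i,j,l$, the commutator of $T_{il}(A)$ and $T_{lj}(A')$ is $T_{ij}(AA')$. An old addition between different pairs is given by a bounded product of new matrices, so it has bounded length. An old addition within a pair is a commutator of two of these.

Finally, the commutator of a first-bit flip in word $j$ with $T_{ij}(\mathrm{swap})$ flips the first bit of the second half of word $i$. ∎

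## IV. Gap Amplification

In Lemma S3, killing a box costs about $k^D=1024^D$ errors, while the size grows by only about $256^D$. This is a gain provided each dead box spoils $O(1)$ original variables on average. We arrange this by protecting each variable with Lemma S4 and bundling its different children with different partners.

**Lemma S7.** *Let $Z$ be a frame with $\nu$ words, and let $s\ge1$ be an integer. There are a space $\Omega$ of $O(s)$ words and a multiset $\mathcal G$ of $\nu\,2^{O(s)}$ affine permutations of $Z\times\Omega$, of length $(\nu s)^{O(1)}$ and of the form*

$$(z,\omega)\mapsto(z+\varphi(\omega),\rho(\omega)), \tag{S5}$$

*whose averaging operator has norm at most $2^{-s}$ on functions of mean zero.*

*Proof.* We use relative property (T) for $\mathcal R=\mathbb Z[X,Y]$ [20]. Consider the elementary matrices with off-diagonal entry $\pm1,\pm X,\pm Y$, and the translations by $(\pm1,0)$ and $(0,\pm1)$. There is an absolute constant such that, if all of these move some unit vector by less than that constant in a unitary representation of $\mathrm{EL}_2(\mathcal R)\ltimes\mathcal R^2$, then the representation has a nonzero $\mathcal R^2$-invariant vector.

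Put $\zeta=2^{-s-2}$, $j=2s+4$ and $\Omega=(\mathbb F_2[X,Y]/(X^w,Y^j))^2$, stored in $2j$ words. No nonzero function of mean zero on $\Omega$ is translation invariant. Hence the generators above, each of length $O(j)$, have a constant spectral gap on $\Omega$. Let $\rho$ range over lazy walks of $O(s)$ steps. Their average is within $\zeta$ of the projection onto constants.

Independently, let $M$ range over a $\zeta$-biased multiset of binary $\nu\times j$ matrices. Random sampling gives one of size $O(\nu j/\zeta^2)$. Set $\varphi(\omega)_i=\sum_{l\le j}M_{il}\omega_l$.

Decompose functions by the characters $\chi$ of $Z$. For $\chi=0$, the norm on functions of mean zero is at most $\zeta$. For $\chi\ne0$, the average of $(-1)^{\chi\cdot\varphi(\omega)}$ over $M$ has absolute value at most $\zeta$, unless $\chi_i\cdot\omega_l=0$ for all $i$ and all $l\le j$. These exceptional $\omega$ have density at most $2^{-j}=\zeta^2$. The norm is therefore at most $\zeta+\sqrt2\,\zeta<2^{-s}$. ∎

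**Lemma S8.** *Fix $s$. For large $t$ and any multiple $J$ of $t$, there are $s$ partitions of $[J]$ into parts of size $t$ with the following property. Every nonempty $W\subseteq[J]$ with $|W|\le J/t^3$ has an element that shares its part with another element of $W$ in at most three of the partitions.*

*Proof.* Choose the partitions independently at random. Let $|W|=j$, and reveal the parts of its elements in order. If $W$ violates the property, then at least $2j$ of the $sj$ placements land in a part that is already occupied. Each does so with conditional probability at most $2jt/J$. The probability that some set of size $j$ violates the property is at most

$$(eJ/j)^j\,2^{sj}(2jt/J)^{2j}\le(4e2^s/t)^j .$$

For large $t$, the sum over $j\ge1$ is less than 1. ∎

**Proposition S1.** *There are absolute constants $C\ge1$ and $D_0$ such that, for $D\ge D_0$, every standard network of scale $D$ has a $(2^D,2^{CD},2^{CD})$-reduction to a standard network with $O(D)$ additional words and labels of length $O(D^2)$.*

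*Proof.* **Step 1: protection.** Call the network $\mathcal N_0$. Apply Lemma S4 with a parameter $a_1$ to get $\mathcal N_1$, and again with a parameter $a_2$ to get $\mathcal N_2$. The degrees are $\Delta_1=O(a_1)$ and $\Delta_2=O(a_1+a_2)$. The two thresholds $\theta_1,\theta_2$ grow exponentially in $a_1,a_2$. Fix $a_1$ and then $a_2$ so that

$$\theta_1\ge3\big(29(\Delta_1+1)\big)^4,\qquad\theta_2>30(\Delta_1+1)^2(3\Delta_2+7). \tag{S6}$$

All of these, and the numbers of types, are now absolute constants.

Let $\Theta$ be the set of variable types of $\mathcal N_1$. The *owner* of a variable type of $\mathcal N_2$ is its parent type. The owner of an edge type is the owner of its tail type.

**Step 2: bundling.** Put $t=k^{2D}$. For $\sigma=1,2$ in turn, take $\Omega_\sigma$ and $\mathcal G_\sigma$ from Lemma S7 with norm at most $\lambda_\sigma$, where

$$\lambda_1=t^{-5},\qquad \lambda_2=\frac1{J_1t^4},\qquad \mathcal J_\sigma=[t]\times\mathcal G_\sigma^{\Theta},\qquad J_\sigma=|\mathcal J_\sigma| .$$

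Then $J_1,J_2=2^{O(D)}$, and each $\Omega_\sigma$ has $O(D)$ words. For $j\in\mathcal J_\sigma$ and $\alpha\in\Theta$, write $g_{\alpha,j}$ for the $\alpha$-component of $j$. Take copies of $\mathcal N_2$ indexed by

$$\kappa=(j_1,\omega_1,j_2,\omega_2)\in\mathcal K=\mathcal J_1\times\Omega_1\times\mathcal J_2\times\Omega_2 .$$

A *$(1,\alpha)$-line* in $\mathcal K\times Z$ is obtained by fixing $(j_2,\omega_2)$ and the value $g_{\alpha,j_1}(z,\omega_1)$, and letting $j_1$ vary. It has one point for each $j_1$. Define $(2,\alpha)$-lines symmetrically.

By Lemma S8, choose one partition of $\mathcal J_1$ for each variable type of $\mathcal N_2$, and one partition of $\mathcal J_2$ for each edge type. A variable class consists of the variables of one type, with owner $\alpha$, that lie on one $(1,\alpha)$-line and have $j_1$ in one part. Edge classes are defined in the same way with $(2,\alpha)$-lines.

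An incidence type is an edge type together with a choice of end. Identify the incidences of one type with $\mathcal K\times Z$ through the position of their variable. Their *kind* is $(\alpha,\alpha',f)$. Here $\alpha$ and $\alpha'$ own the variable and the edge, and $f$ maps the position of the edge to that of the variable. At most $15(\Delta_1+1)$ kinds have a given $\alpha$.

For a fixed kind, call the $(1,\alpha)$-lines *rows*, and the images under $f$ of the $(2,\alpha')$-lines *columns*. By (S5), moving along a row changes $(j_1,\omega_1)$ and translates $z$, in a way independent of $(z,j_2,\omega_2)$. The symmetric statement holds for columns, because the affine map $f$ conjugates translations to translations.

The two moves therefore commute, and $\mathcal K\times Z$ splits into *grids* indexed by $\mathcal J_1\times\mathcal J_2$. Each incidence type of this kind divides each grid into products of two parts. Taking these as the boxes gives a $D$-bundling.

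Apply Lemma S3 to obtain $\mathcal N_3$. It has degree $O(D)$ and $O(D^2256^D)|\mathcal K||Z|$ variables. It is also an affine network over $Z\times\Omega_1\times\Omega_2$ with $2^{O(D)}$ types. To see this, locate each class or box at the coordinates $(z,\omega_1,\omega_2)$ of its first element, and put all other indices into the type. Adjacent objects are related by $O(1)$ row moves, column moves and maps $f^{\pm1}$, with indices fixed by their types. So the labels are affine, of length $D^{O(1)}$.

**Step 3: three sparse sets.** Fix a set $E$ of variables of $\mathcal N_3$. Let $B=O(|E|/k^D)$ be the number of dead boxes.

For each kind, call a row *crowded* if it meets more than $J_1/t^4$ dead boxes of that kind. Call a grid *crowded* if it contains more than $J_2/t^4$ of them. Define the following subsets of $\mathcal K\times Z$, taking unions over kinds $(\alpha,\alpha',f)$:

- $M_{1,\alpha}$ is the union of the crowded rows.
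- $M_{2,\alpha'}$ is the union of the images under $f^{-1}$ of the crowded grids.
- $W_\alpha$ consists of the points that, for some kind, lie in an uncrowded row of an uncrowded grid and in at least $3\Delta_2+7$ dead boxes.

Each $M_{\sigma,\alpha}$ is a union of $(\sigma,\alpha)$-lines. A box meets $t$ rows, so counting gives

$$|M_{\sigma,\alpha}|\le B/\lambda_\sigma. \tag{S7}$$

We claim that $\sum_\alpha|W_\alpha|\le B$. Consider the points contributed by one grid of one kind. They occupy at most $J_2/t^3$ rows, with at most $J_1/t^3$ points in each row. Apply Lemma S8 to the occupied rows to select a row, and then to the points of that row to select a point.

The exceptional partitions belong to at most three edge types and three variable types, hence to at most $6+3\Delta_2$ incidence types. So some dead box contains the selected point and no other point of the set. Charge the point to this box, delete the point, and repeat. No box is charged twice, which proves the claim.

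**Step 4: where errors can remain.** Call a variable $(\kappa,\alpha,z)$ of a copy of $\mathcal N_1$ *marked* if $(\kappa,z)\in M_{1,\alpha}\cup M_{2,\alpha}\cup W_\alpha$.

Suppose that nothing within distance 1 of this variable is marked. Then, for each kind with first entry $\alpha$, the point $(\kappa,z)$ is in an uncrowded row of an uncrowded grid and is outside $W_\alpha$. So fewer than $15(\Delta_1+1)(3\Delta_2+7)$ incidences at its children lie in dead boxes.

Let $E^{(2)}$ be the set of endpoints of edges in dead boxes. By (S6), a variable of $\mathcal N_1$ with no mark within distance 2 has fewer than $\theta_2$ children in $E^{(2)}$. Hence the error set $E^{(1)}$ that Lemma S4 derives from $E^{(2)}$ lies within distance 4 of the marks.

Suppose a variable of $\mathcal N_0$ has at least $\theta_1$ children in $E^{(1)}$. Then at least $\theta_1/(\Delta_1+1)^4$ marked variables have parents within distance 4 of it. There are at most $29^4$ such parents, so by (S6) one of them has three marked children. That parent belongs to

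$$T=\bigcup_\alpha W_\alpha\ \cup\ \bigcup_{\sigma}\bigcup_{\alpha\ne\alpha'}\big(M_{\sigma,\alpha}\cap M_{\sigma,\alpha'}\big).$$

The errors derived from $E$ in the copies of $\mathcal N_0$ thus lie within distance 6 of $T$.

**Step 5: counting.** A *1-slice* is the set of copies with a given $(j_2,\omega_2)$, and 2-slices are defined symmetrically. Put a $\sigma$-slice into $\operatorname{Lost}(E)$ if some $M_{\sigma,\alpha}$ has density above $\lambda_\sigma$ in it. By (S7),

$$|\operatorname{Lost}(E)|\,|Z|\le2^{O(D)}B .$$

Let $\operatorname{Err}(E)$ be the distance-6 neighborhood of $T$ in the remaining copies. Lemmas S3 and S4 treat two error sets separately, so (R3) follows from Step 4.

In a $\sigma$-slice, $M_{\sigma,\alpha}$ has the form $\{(j,\xi):g_{\alpha,j}\xi\in U_\alpha\}$, for a set $U_\alpha\subseteq Z\times\Omega_\sigma$ of the same density $m_\alpha$. For $\alpha\ne\alpha'$ and uniform $j$, the maps $g_{\alpha,j}$ and $g_{\alpha',j}$ are independent. Let $P$ be the averaging operator of $\mathcal G_\sigma$. If $m_\alpha,m_{\alpha'}\le\lambda_\sigma$, the intersection has density

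$$\langle P1_{U_\alpha},P1_{U_{\alpha'}}\rangle\le m_\alpha m_{\alpha'}+\lambda_\sigma^2\sqrt{m_\alpha m_{\alpha'}}\le\lambda_\sigma(m_\alpha+m_{\alpha'}).$$

Summing over slices, and using (S7) and the claim in Step 3, we get $|\operatorname{Err}(E)|=O(B)$. Therefore

$$\operatorname{dens}\operatorname{Err}(E)\le O(D^24^{-D})\operatorname{dens}(E),\qquad\operatorname{dens}\operatorname{Lost}(E)\le2^{O(D)}\operatorname{dens}(E).$$

The locality is $2^{O(D)}$. Finally, apply Lemma S5 to $\mathcal N_3$. The total gain is $4^D/D^{O(1)}$, which is at least $2^D$ for large $D$. ∎

We now iterate. Enlarge $D_0$ if necessary, and set

$$G_i=\sum_{j<i}D_j,\qquad D_i=\max\{D_0,\lfloor G_i/2C\rfloor\}.$$

Then $D_i\le D_{i+1}\le2D_i$ and $D_i\ge G_i/4C$. So $G_i$ grows geometrically, $D_{i-1}=\Theta(G_i)$, and $\sum_i1/D_i$ converges.

**Proposition S2 (gap amplification).** *There is an absolute constant $\beta_0$ such that, for every $s\ge1$, every standard network of scale $D_{s-1}$ and width $w=1$ has a $(2^{G_s},\beta_0,2^{O(G_s)})$-reduction to a standard network with $\log|V'|=O(\log|V|+G_s)$.*

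*Proof.* Apply Proposition S1 with $D_{s-1},D_{s-2},\dots,D_0$, in this order.

Before the step with parameter $D_i$, apply Lemma S6 as long as $\nu>D_i^2$. If $\nu$ is odd, first add a word, which only creates more copies. At most three applications are needed. The labels then have length $O(D_i^2)\le D_i^4$, so the network has scale $D_i$.

Compose the reductions by (S2), starting from the last. The gain is $2^{G_s}$, the locality is $2^{O(G_s)}$, and

$$\beta\le\sum_i2^{CD_i-G_i}\le2^{CD_0}\sum_i2^{-G_i/2}\le2^{CD_0+1}=:\beta_0 .$$

While $w=1$, a step adds $O(D_i)$ to the dimension $\nu w$. Once words have been joined, we always have $\nu>D_i^2/2$. A step then multiplies the dimension by $1+O(1/D_i)$, and the product of these factors is bounded. ∎

## V. Proof of Theorem 1

Let $G=G_s$ for a large $s$, and let $r=\Theta(G)$ be an integer to be fixed below.

**The base network.** Take $Z=\mathbb F_2^r$ with $w=1$. The types are $(i,\tau)$, with *arm* $i\in\{1,2,3\}$ and *level* $0\le\tau\le2r+1$. There are $\ell=6r+6$ of them. The edge types are as follows.

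- The three types at level 0 form a triangle with identity labels.
- For $\tau<2r$, two edge types join $(i,\tau)$ to $(i,\tau+1)$. Their labels are the identity and the flip of bit $\tau\bmod r$.
- An edge type with identity label joins $(i,2r)$ to $(i,2r+1)$.

Apply Lemma S5 with $D=D_{s-1}$, and then Proposition S2. We obtain a $(g,\beta_0,L)$-reduction to a standard network with $N$ variables, where

$$g\ge2^G/G^{O(1)},\qquad L=2^{C_1G},\qquad2^r\le N\le2^{C_2r}.$$

Here $C_1\ge1$ and $C_2$ are absolute constants, provided $r\ge G$ and $G$ is large. Set $r=\lceil8C_1G/\delta\rceil$, so that $L\le2^{\delta r/8}$.

Let $Q$ be the circuit of this standard network. It has $m=12N$ qubits, $n=168N$ input bits, and an absolute constant depth.

**The data distribution.** In every copy, give the triangle edges coefficient 1. Between levels $\tau$ and $\tau+1$ of an arm, for $\tau<2r$, each pair of positions differing in bit $\tau\bmod r$ forms a *switch*. A setting of the switch gives coefficient 1 to its two straight edges or to its two crossing edges, and 0 to the other two.

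Once all switches are set, the copies split into a set $\Gamma$ of disjoint *games*, with $|\Gamma|=|\mathcal K||V|/\ell$. Each game is a triangle with three paths attached. The last edge of arm $i$ of game $\gamma$ gets a coefficient $a_{\gamma,i}\in\{0,1\}$, called a *question*.

We will fix the switches once and for all. The distribution $\mu$ is the encoding of uniformly random questions. Since the encoder is affine, $\mu$ is uniform on an affine subspace.

**Nonlocality.** In one game, let $e_i$ and $o_i$ be the indicator vectors of the even and odd levels of arm $i$. For questions $000$, the vector $e_1+e_2+e_3$ is in the radical and has $q=1$. For questions $011$, the vector $e_1+o_2+o_3$ is in the radical and has $q=0$, and likewise cyclically. By (S1), valid strings satisfy

$$\begin{aligned}000:&\ \ \langle y,e_1+e_2+e_3\rangle=1,&\qquad 011:&\ \ \langle y,e_1+o_2+o_3\rangle=0,\\101:&\ \ \langle y,o_1+e_2+o_3\rangle=0,&110:&\ \ \langle y,o_1+o_2+e_3\rangle=0.\end{aligned} \tag{S8}$$

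If the symbols on each arm depend only on the question of that arm, these four equations sum to $0=1$.

**Choosing the switches.** Call the $N$ output symbols of $Q$ *outputs*. Let $O_i(\gamma)$ be the set of outputs read by the decoded symbols at levels above $r$ on arm $i$ of $\gamma$. Call $\gamma$ *separated* if, for all $j\ne i$, no decoded symbol on its arm $j$ reads the question $a_{\gamma,i}$ or an output in $O_i(\gamma)$. For an output $v$, put

$$I(v)=\{(\gamma,i):\ v\text{ is read by a symbol of }\gamma,\text{ and }v\notin O_i(\gamma)\}.$$

**Lemma S9.** *There are a constant $s_0$ and a setting of the switches such that:*

*(a) all but an $o(1)$ fraction of the games are separated;*

*(b) for every output $v$, each coefficient of the final network depends on at most $3s_0$ questions from $I(v)$.*

*Proof.* Set the switches independently and uniformly.

(a) Fix a base variable on arm $j$. By (R1), at most $2L^2$ variables above level $r$ on other arms share an output with it or are the head of a question edge that it reads. Each lies in the same game with probability at most $2^{-r}$, because the first $r$ layers of its arm make its position at level 0 uniform. The expected fraction of unseparated games is at most $2\ell L^22^{-r}=o(1)$.

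(b) Fix $v$, a coefficient and an arm $i$. Condition on all switches except those between levels $r$ and $2r$ of arm $i$. The games with $(\gamma,i)\in I(v)$ enter this section at points in a fixed set of size at most $L$. The coefficient depends on questions at no more than $L$ exit points.

An entry and an exit determine at most one route, which crosses $r$ switches, and each switch carries two routes. So $s_0$ prescribed pairs are all joined with probability at most $2^{-rs_0/2}$. Some $s_0$ pairs are joined with probability at most

$$L^{2s_0}2^{-rs_0/2}\le2^{-rs_0/4}.$$

There are $O(N^2)$ choices of $v$, the coefficient and $i$, so any integer $s_0>8C_2$ works with probability $1-o(1)$. ∎

Fix such a setting, and put $\varepsilon_0=1/(200\beta_0)$. For a function $y(a)\in\mathbb F^N$ of the questions, let $\operatorname{dist}(a)$ be the number of symbols in which $y(a)$ differs from a nearest valid string. Let $\operatorname{Inf}_{\gamma,i}(y_v)$ be the probability that flipping $a_{\gamma,i}$ changes $y_v$.

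**Lemma S10.** *Fix the questions of at most $1\%$ of the games arbitrarily. Call the other games free, and let their questions be uniform. Suppose that for every output $v$,*

$$\sum_{(\gamma,i)\in I(v),\ \gamma\text{ free}}\operatorname{Inf}_{\gamma,i}(y_v)\le2^{G/2}. \tag{S9}$$

*Then, for large $G$, $\Pr[\operatorname{dist}(a)>\varepsilon_0N]\ge1/20$.*

*Proof.* Suppose not. Choose a uniform game $\gamma$ and uniform questions for the other free games. If $\gamma$ is free, this specifies a cube of eight inputs, on which only the questions of $\gamma$ vary. We show that some cube is harmed by neither kind of error.

*Distance errors.* Let $E(a)$ be the set where $y(a)$ differs from a fixed nearest valid string. Say that a game is *hit* at $a$ if its copy is in $\operatorname{Lost}(E(a))$ or it meets $\operatorname{Err}(E(a))$. By (R2), a uniform game is hit at a uniform $a$ with probability at most

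$$\tfrac1{20}+\beta_0\varepsilon_0+\ell\varepsilon_0/g<0.06 .$$

So the probability that $\gamma$ is free and is hit somewhere on its cube is below $0.48$.

*Signaling errors.* Let $E'$ be the set of outputs $v$ such that, for some $i$ with $(\gamma,i)\in I(v)$, the symbol $y_v$ depends on $a_{\gamma,i}$ within the cube. The cube has four edges in each direction, so (S9) gives

$$\sum_{\gamma\text{ free}}\mathbb E\big[|E'|\ \big|\ \gamma\big]\le4N2^{G/2}.$$

By (R2), $|\operatorname{Err}(E')|\le\ell|\Gamma||E'|/(gN)$. Hence the probability that $\gamma$ is free and $\operatorname{Err}(E')$ is nonempty is at most $4\ell\,2^{G/2}/g=o(1)$.

Also $|E'|\le\ell L$ and $N\ge|\mathcal K|\ell2^r$. Hence $|\operatorname{Lost}(E')|\le\beta_0L2^{-r}<1$, so $\operatorname{Lost}(E')$ is always empty.

There is therefore a free, separated game with a cube on which it is never hit, and for which $\operatorname{Err}(E')$ and $\operatorname{Lost}(E')$ are empty. Write the points of this cube as $a=(a_1,a_2,a_3)$. The sets $O_i=O_i(\gamma)$ are disjoint. Define

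$$y^a_v=\begin{cases}y_v(a_1,0,0)&v\in O_1,\\y_v(0,a_2,0)&v\in O_2,\\y_v(0,0,a_3)&v\in O_3,\\y_v(0,0,0)&v\text{ is any other output read by }\gamma,\\y_v(a)&\text{otherwise.}\end{cases}$$

The string $y^a$ differs from $y(a)$ only on $E'$. So it agrees with a valid string outside $E(a)\cup E'$. By (R3), its decoding satisfies (S8) on $\gamma$.

Since $\gamma$ is separated, everything that the decoder reads for arm $i$ depends only on $a_i$. This contradicts (S8). ∎

*Proof of Theorem 1.* By averaging, we may assume that the classical model is deterministic. Let $y(a)$ be its output on the encoding of $a$. Set $\varepsilon=\varepsilon_0/480$, so that success implies $\operatorname{dist}(a)\le\varepsilon_0N/40$. Since $\log n=O(G/\delta)$, we can fix $c>0$ with $n^c\le2^{G/4}$.

(ii) Fix $v$ and all questions outside $I(v)$. By Lemma S9(b), each input bit of the model now depends on $O(1)$ questions, so it has a depth-2 circuit of constant size. Each bit of $y_v$ therefore has a circuit of depth $d+2$ with $O(n)$ additional gates.

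A circuit of depth $d'$ and size $M$ has total influence $O(\log M)^{d'-1}$ [21]. Averaging over the fixed questions, the left side of (S9) is $O_d(n^c)\le2^{G/2}$. Lemma S10, with all games free, gives loss at least $1/20$.

(i) Each $y_v$ depends on at most $36s_0n^c$ questions from $I(v)$. So (S9) holds however we fix the questions of some games.

Changing one coefficient multiplies the summand in the definition of validity by a function of two variables. Expanding this function in characters shows that each new valid string is within two symbols of an old one, and conversely.

Thus changing the questions of $\gamma$ changes $\operatorname{dist}$ by at most $c_\gamma$, defined as the number of outputs $y_v$ depending on $\gamma$ plus twice the number of coefficients depending on $\gamma$. By (R1) and $n^c\le L$, we have $\sum_\gamma c_\gamma=O(L^2N)$.

Condition on the questions of the $\lfloor|\Gamma|/100\rfloor$ games with largest $c_\gamma$. The other games have $c_\gamma=O(L^2N/|\Gamma|)$. By Lemma S10, the conditional mean of $\operatorname{dist}$ is at least $\varepsilon_0N/20$. The bounded differences inequality [22] gives

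$$\Pr\Big[\operatorname{dist}\le\frac{\varepsilon_0N}{40}\Big]\le\exp\Big(-\frac{2(\varepsilon_0N/40)^2}{\sum_{\gamma\text{ free}}c_\gamma^2}\Big)\le\exp\big(-\Omega(|\Gamma|/L^4)\big).$$

Finally, $|\Gamma|\ge N/(\ell L)$ and $L\le N^{\delta/8}$. The exponent is $\Omega(N^{1-5\delta/8}/\log N)$, which exceeds $n^{1-\delta}$ for large $n$. This proves (2).

In a neural network of connectivity $K$ and depth $d$, each output depends on at most $K^d$ inputs. This gives the depth bound. ∎

## VI. Proofs of Theorem 2 and Proposition 1

**Lemma S11.** *Every possible output of a shallow circuit with $f$ adversarial faults is within Hamming distance $O(f)$ of a possible output of the ideal circuit.*

*Proof.* A faulty gate is the ideal gate followed by an operation on its qubits. A faulty input bit amounts to $O(1)$ faulty gates.

Expand all operations of the adversary in Pauli operators on the circuit qubits, and move these to the end of the circuit. The final state is a linear combination of terms, each of which applies an operator on $O(f)$ qubits to the ideal final state. If $y$ has nonzero amplitude, it has nonzero amplitude in some term. It then agrees with an ideal output outside those $O(f)$ qubits. ∎

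*Proof of Theorem 2.* (i) For small enough $\varepsilon'$, the first claim follows from Lemma S11. Under local stochastic noise, any given set of $j$ locations is faulty with probability at most $p^j$. This includes depolarizing noise. There are $O(m)$ locations, so more than $\varepsilon'm$ faults occur with probability at most $2^{O(m)}p^{\varepsilon'm}$. This is $\exp(-\Omega(n))$ for small $p$.

(ii) For every $\varepsilon>0$ there are $\varepsilon_1>0$ and bounded-degree bipartite graphs, with $m$ left vertices and at most $\varepsilon m$ right vertices, in which every set of at most $\varepsilon_1m$ left vertices can be matched [14,23]. Identify the left vertices with the output qubits of $Q$.

Give each right vertex $O(1)$ unmeasured ancillas in uniform superposition. Their value selects one neighbor or none, and a reversible circuit of constant size flips the selected qubit. Appending these circuits to $Q$ gives a shallow circuit $Q^+$.

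The possible flip patterns include all strings of weight at most $\varepsilon_1m$, and they all have weight at most $\varepsilon m$. Different ancilla values do not interfere. Hence

$$R_Q^{\varepsilon_1}\subseteq R_{Q^+}\subseteq R_Q^{\varepsilon}.$$

The second inclusion transfers the classical lower bounds. The first transfers part (i), after decreasing $\varepsilon'$ and $p_0$. ∎

*Proof of Proposition 1.* Cut the grid into cubes of side $s$, and delete the $O(m/s)$ gates between different cubes. Each cube now depends on a number of input bits that is bounded in terms of $s$. A lookup table of constant size can therefore return one of its possible outputs.

The deleted gates count as $O(m/s)$ faults. By Lemma S11, the combined string is within distance $O(m/s)$ of a possible output of $Q$. This is at most $\varepsilon m$ for a large constant $s$. ∎

## References

[1] Z. Zhang, W. Gong, W. Li, and D.-L. Deng, Quantum-classical separations in shallow-circuit-based learning with and without noises, arXiv:2405.00770.

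[2] S. Bravyi, D. Gosset, and R. König, Quantum advantage with shallow circuits, Science **362**, 308 (2018).

[3] F. Le Gall, Average-case quantum advantage with shallow circuits, CCC (2019).

[4] A. Bene Watts, R. Kothari, L. Schaeffer, and A. Tal, Exponential separation between shallow quantum circuits and unbounded fan-in shallow classical circuits, STOC (2019).

[5] S. Bravyi, D. Gosset, R. König, and M. Tomamichel, Quantum advantage with noisy shallow circuits, Nat. Phys. **16**, 1040 (2020).

[6] L. Caha, R. König, and L. Paletta, Unconditional quantum advantage with noisy planar architectures, arXiv:2609.40050; building on L. Caha, X. Coiteux-Roy, and R. König, arXiv:2312.09209.

[7] L. Caha and X. Coiteux-Roy, Unconditional quantum advantage at the Razborov–Smolensky frontier, arXiv:2612.15452; M. de Oliveira and M.-H. Hsieh, Shallow quantum circuits beat prime modular circuits, arXiv:2612.06204.

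[8] A. Hasegawa and F. Le Gall, Quantum advantage with shallow circuits under arbitrary corruption, arXiv:2105.00603.

[9] I. Dinur, The PCP theorem by gap amplification, J. ACM **54**, 12 (2007).

[10] J. Barrett, C. M. Caves, B. Eastin, M. B. Elliott, and S. Pironio, Modeling Pauli measurements on graph states with nearest-neighbor classical communication, Phys. Rev. A **75**, 012103 (2007).

[11] L. Golowich and V. Guruswami, Near-asymptotically-good quantum codes with transversal CCZ gates and sublinear-weight parity-checks, FOCS (2025).

[12] N. P. Breuckmann, L. Golowich, and U. Vazirani, Fault-tolerant quantum computation with adversarial errors, arXiv:2608.16857.

[13] N. Alon, J. Edmonds, and M. Luby, Linear time erasure codes with nearly optimal recovery, FOCS (1995).

[14] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson, Randomness conductors and constant-degree lossless expanders, STOC (2002).

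[15] A. Polishchuk and D. A. Spielman, Nearly-linear size holographic proofs, STOC (1994).

[16] Fault-tolerant quantum computation with a constant fraction of adversarial errors, arXiv:2612.29299.

[17] M. Bafna, Q. T. Nguyen, and T. Zhang, Gap amplification for local Hamiltonians with combinatorial soundness, arXiv:2610.04952.

[18] M. Viderman, A combination of testability and decodability by tensor products, Random Struct. Algorithms **46**, 572 (2015).

[19] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic* (Academic Press, 1965).

[20] Y. Shalom, Bounded generation and Kazhdan's property (T), Publ. Math. IHÉS **90**, 145 (1999); M. Kassabov, Universal lattices and unbounded rank expanders, Invent. Math. **170**, 297 (2007).

[21] R. B. Boppana, The average sensitivity of bounded-depth circuits, Inf. Process. Lett. **63**, 257 (1997).

[22] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989).

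[23] M. S. Pinsker, On the complexity of a concentrator, 7th International Teletraffic Congress (1973).
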